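# The optimal deviation exponent for m-register sketches with update history

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerin (2026) proved exponential deviation inequalities for `HyperLogLog` and `MinCount` with $m$ registers. For `MinCount` and a small relative error $\varepsilon$, the exponent is about $m\varepsilon^2/2$. We determine how far this exponent can be improved, in the random oracle model, when the estimator may use the list of updates of the sketch.

We construct an estimator which keeps $m$ hashed values and this list, and fails with probability $O_\varepsilon(m)(1-\varepsilon^2)^m$ for every cardinality. Optimizing one parameter gives an explicit exponent $m\,\mathcal C$. We prove that, for $m\to\infty$ and every fixed accuracy, no estimator based on the updates of an $m$-register sketch has a better exponent uniformly in the cardinality. For $\varepsilon\le 1/5$ this lower bound extends to all mergeable sketches of rank at most $m$.

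## 1 Introduction: context and main results

### 1.1 A brief overview of sketches and their histories

We wish to estimate, in one pass, the number $N$ of distinct elements in a data stream. The elements are hashed, and we make the usual assumption.

**Hypothesis 1 (RandomOracle model).** The hashed values $X_1,\dots,X_N$ of the distinct elements, in order of first appearance, are independent and uniform in $(0,1)$.

`HyperLogLog` [6] and `MinCount` [9] split these values among $m$ registers, each of which retains an extremum. Gerin [8] obtained non-asymptotic deviation inequalities for both algorithms in terms of
$$\mathcal J(x)=1/x-1+\log x .$$
The stronger ones concern the output $\tilde N$ of `MinCount`. For $\mu<1<\lambda$,
$$\mathbb P(\tilde N\le\mu N)\le e^{-m\mathcal J(\mu)},\qquad \mathbb P(\tilde N\ge\lambda N)\le e^{-m\mathcal J(\lambda)+O(m^2/N)}. \tag{1}$$

We ask for the best exponent that $m$ registers can give in one pass. Both the registers and the estimator may be redesigned, and the estimator may remember how the registers evolved. This is formalized as follows (all maps are assumed measurable).

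- A *mergeable sketch* assigns a state $S(A)$ to each finite $A\subset(0,1)$, so that $S(A\cup B)$ is a function of $S(A)$ and $S(B)$.
- An *$m$-register sketch* has the form $S(A)=(\max_A f_1,\dots,\max_A f_m)$, with arbitrary real functions $f_j$. `HyperLogLog` and `MinCount` are examples. In general an element may modify many registers, and their precision is unlimited.
- The *bottom-$m$ sketch* retains the $m$ smallest elements of $A$.
- An element $x\in A$ is *pivotal* if $S(A\setminus\{x\})\ne S(A)$. The *rank* of $S$ is the largest possible number of pivotal elements. This is equivalent to the definition in [4]. The two sketches above have rank at most $m$, and so does every mergeable sketch stored in $m$ bits [4].
- The *history* is the ordered list of those $X_i$ which changed the state when they arrived, without their indices $i$. A *history estimator* is any function of this list, possibly randomized.

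The history determines all successive states. Hence every function of the final state is a history estimator.

### 1.2 Main results and comments

Fix $0<\mu<1<\lambda$ and put $T=\lambda/\mu$. Let $M(x)=\int_0^1e^{xu}\,du$. For $s\in[0,1]$, let $L>0$ be the solution of $M((1-s)L)=T\,M(-sL)$, and set
$$\alpha=e^{(1-s)L}-1,\qquad \beta=1-e^{-sL},\qquad \rho(z)=(1+\alpha z)^{-s}(1-\beta z)^{-(1-s)} .$$
These choices ensure that
$$\rho(0)=\rho(1)=1,\qquad s\alpha=T(1-s)\beta. \tag{2}$$
Our rate function is
$$\mathcal C(T)=\max_{0\le s\le1}\mathcal C_s(T),\qquad\text{where}\quad \mathcal C_s(T)=\int_0^1\frac{1-\rho(z)}{z}\,dz .$$
It is attained by the following estimator, which uses the history of the bottom-$m$ sketch.

> **Algorithm 1.** Parameters: $m\ge1$, $\mu$, $\lambda$ and $s\in(0,1)$.
>
> 1. Start with an empty sample, an empty list $\mathcal W$, and $V=1$.
> 2. For each hashed value $x<V$ which is not in the sample:
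>    - append $V$ to $\mathcal W$;
>    - insert $x$ and keep only the $m$ smallest values;
>    - if the sample has $m$ values, set $V$ to the largest one.
> 3. If the sample has fewer than $m$ values, return their number.
> 4. Otherwise return $\hat N=\lambda\max(N^*,m)$, where
> $$N^*=\frac{\sum_{w\in\mathcal W}g(V/w)}{\log(1+\alpha V)-T\log(1-\beta V)},\qquad g(z)=\log\frac{1+\alpha z}{1-\beta z}.$$

**Theorem 1 (Upper bound).** Assume Hypothesis 1. For all $m,N\ge1$, the output of Algorithm 1 satisfies
$$\mathbb P\big(\hat N\notin[\mu N,\lambda N]\big)\le\big(2+4m(1+\mathcal C_s(T))\big)\,e^{-m\,\mathcal C_s(T)} .$$

**Theorem 2 (Matching lower bound).** Assume Hypothesis 1 and fix $\mu,\lambda$. For each $m$, let $\hat N$ be any history estimator for a sketch $S_m$. Suppose that one of the following holds:

- **(a)** each $S_m$ is an $m$-register sketch or the bottom-$m$ sketch;
- **(b)** each $S_m$ is a mergeable sketch of rank at most $m$, and $T\le3/2$.

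Then, for every sequence $\nu=\nu_m$ with $\nu/m\to\infty$,
$$\max_{\nu/(2T)\le N\le 2T\nu}\ \mathbb P\big(\hat N\notin[\mu N,\lambda N]\big)\ \ge\ e^{-m\,\mathcal C(T)-o(m)} .$$

**Remark.**

1. The choice $s=1/2$ gives a closed form, $\mathcal C_{1/2}(T)=\log\frac{(T+1)^2}{4T}$ (Lemma 3). For $\mu=1-\varepsilon$ and $\lambda=1+\varepsilon$, Theorem 1 becomes
$$\mathbb P\big(|\hat N-N|>\varepsilon N\big)\le\Big(2+4m\log\frac{e}{1-\varepsilon^2}\Big)(1-\varepsilon^2)^m .$$
Since $\mathcal J(1+\varepsilon)\le\varepsilon^2/2$, this more than doubles the two-sided exponent given by (1).
2. As $\varepsilon\to0$ we have $\mathcal C(T)\sim\varepsilon^2$. For small errors, the exponent in (1) can therefore be improved by a factor tending to two, and by no more. The condition in (b) reads $\varepsilon\le1/5$.
3. The list $\mathcal W$ need not be stored. A number of real counters independent of $m$ and $N$ suffices to come arbitrarily close to $\mathcal C(T)$ (Section 5.1).

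Here are the resulting bounds for $m=128$ and $N=10^9$.

| Event | `MinCount`, eq. (1) | Algorithm 1, $s=1/2$ |
|---|---|---|
| output $\notin[N/2,\,3N/2]$ | $\le 10^{-4}$ | $\le 6.8\times10^{-14}$ |
| output $\notin[N/2,\,2N]$ | $\le 1.9\times10^{-11}$ | $\le 1.2\times10^{-22}$ |

Because of its prefactor, Theorem 1 is not useful when $m\varepsilon^2$ is small.

### 1.3 Some related results

The closest earlier work concerns the variance. Cohen [3] and Ting [16] introduced the *martingale* (or HIP) estimator, which is $\sum_{w\in\mathcal W}1/w$ in our notation. Its relative variance is about $1/(2m)$ instead of $1/m$. Cohen also gave a matching asymptotic variance bound for MinHash sketches, and Pettie, Wang and Yin [15] studied the variance optimality of this construction more generally. The idea of exploiting updates also appears in [10]. Algorithm 1 is a nonlinear version of the martingale estimator.

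These works suggest the factor two for small $\varepsilon$, but a variance does not determine exponentially small probabilities. To our knowledge, neither the exponent $\mathcal C$ nor its optimality was known.

Clifford and Cosma [2] proved tail bounds with exponent about $m\varepsilon^2/2$ for independent registers. When memory is counted in bits, the lower bound $\Omega(\varepsilon^{-2}\log(1/\delta))$ of Jayram and Woodruff [11] limits the exponent up to a constant factor. Sharp constants for the Fisher information per bit of *linearizable* sketches are obtained in [14, 12].

Our proofs borrow three standard ideas: Chernoff's use of geometric means of likelihoods [1], the Poisson structure of $m$-th record values [5], and the backward counting of pivotal elements [7, 4].

## 2 Preliminaries and heuristic

**Lemma 3.** The function $\mathcal C_s(T)$ is well defined and smooth on $[0,1]\times(1,\infty)$. Its maximum over $s$ is attained in $(0,1)$, and $\mathcal C$ is continuous. Moreover $\mathcal C_{1/2}(T)=\log\frac{(T+1)^2}{4T}$, and $\mathcal C(T)\sim\frac14\log^2T$ as $T\to1$.

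*Proof.* The map $L\mapsto\log M((1-s)L)-\log M(-sL)$ vanishes at $0$, has a positive derivative and tends to infinity. So $L$ is unique and smooth in $(s,T)$. Since $\rho(0)=1$, the integral $\mathcal C_s(T)$ is smooth too.

For $s=1/2$ we have $\alpha=T-1$ and $\beta=1-1/T$. Then $\rho(z)^{-2}=1+kz(1-z)$ with $k=(T-1)^2/T$. A primitive of $(1-\rho)/z$ is $\log(2+kz+2/\rho)$, so $\mathcal C_{1/2}=\log(1+k/4)>0$. For $s\in\{0,1\}$ we have $\rho\equiv1$, so the maximum is interior.

As $T\to1$ we have $L\sim2\log T$ and $(\log\rho)''\sim s(1-s)L^2$, uniformly in $s$ and $z$. By (2), $1-\rho(z)\sim s(1-s)L^2z(1-z)/2$. Hence $\mathcal C_s(T)\sim s(1-s)\log^2T$ uniformly in $s$. ∎

We will use two standard identities [13] for a Poisson process $\mathcal P$ with diffuse intensity measure $n$. For $0\le f\le1$ and $F\ge0$,
$$\mathbb E\prod_{x\in\mathcal P}f(x)=e^{-\int(1-f)\,dn},\qquad \mathbb E\sum_{x\in\mathcal P}F(x,\mathcal P\setminus\{x\})=\int\mathbb E F(x,\mathcal P)\,n(dx). \tag{3}$$

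Let us explain informally where $\mathcal C$ comes from. A good estimator must distinguish two streams whose sizes have ratio slightly above $T$. The history contains no dates, so we may play these streams during a time interval $[0,1]$ at any speeds $a(\tau)$ and $b(\tau)$ with $\int b=T\int a$.

If $sa+(1-s)b=1$, each update costs a factor $a^sb^{1-s}\le1$ in the geometric mean of the two likelihoods. Updates occur at rate at most $m/\tau$. By (3), the total cost should be at worst $\exp(-m\int(1-a^sb^{1-s})\,d\tau/\tau)$. The next lemma finds the speeds which make the streams hardest to distinguish.

A *clock* is a positive continuous function on $[0,1]$. A pair of clocks $(a,b)$ is *$s$-admissible* if
$$sa+(1-s)b\equiv1\qquad\text{and}\qquad\int_0^1b=T\int_0^1a .$$
In that case $\int_0^1a=1/(s+(1-s)T)$.

**Lemma 4.** Let $0<s<1$. Every $s$-admissible pair satisfies
$$\int_0^1\big(1-a^sb^{1-s}\big)\frac{d\tau}{\tau}\ \ge\ \mathcal C_s(T).$$
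Equality holds for a smooth $s$-admissible pair with $a(0)=b(0)=1$ and $1\le b/a\le e^L$.

*Proof.* Put $\tau=z\rho(z)$. Then $d\tau=\rho h\,dz$, where
$$h(z)=\frac{s}{1+\alpha z}+\frac{1-s}{1-\beta z}>0,$$
so this is a smooth change of variable of $[0,1]$. The weighted arithmetic-geometric mean inequality and (2) give
$$a^sb^{1-s}=\rho\,\big((1+\alpha z)a\big)^s\big((1-\beta z)b\big)^{1-s}\le\rho+\tau(1-s)\beta\,(Ta-b).$$
The last term integrates to zero against $d\tau/\tau$. Furthermore, since $\rho(0)=\rho(1)$,
$$\int_0^1(1-\rho)\frac{d\tau}\tau=\int_0^1(1-\rho)\Big(\frac1z+\frac{\rho'}{\rho}\Big)dz=\mathcal C_s(T).$$
This proves the inequality.

Equality holds for $a=1/((1+\alpha z)h)$ and $b=1/((1-\beta z)h)$. This pair is admissible because $(1-s)\beta(Ta-b)\,d\tau=-\rho'(z)\,dz$. Finally $b/a=(1+\alpha z)/(1-\beta z)$ increases from $1$ to $e^L$. ∎

## 3 Proof of Theorem 1: deviations of Algorithm 1

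The output is exact if $N<m$, so let $N\ge m$. Write $C=\mathcal C_s(T)$ and
$$\mathcal V=\Big[e^{-1-C}\frac mN,\ e^{1+C}\frac mN\Big]\cap(0,1).$$
Below, $V$ denotes the final threshold.

**Proposition 5.** We have $\mathbb P(N^*>N,\ V\in\mathcal V)\le2m(1+C)e^{-mC}$. If $N\ge Tm$, the same bound holds for $\mathbb P(N^*<N/T,\ V\in\mathcal V)$.

*Proof that Proposition 5 implies Theorem 1.* If $\hat N>\lambda N$, then $N^*>N$. If $\hat N<\mu N$, then $N^*<N/T$ and $N>Tm$. It remains to bound $\mathbb P(V\notin\mathcal V)$.

The variable $V$ is the $m$-th smallest of $N$ uniform variables. By the binomial Chernoff bound, $e^{-m(c-1-\log c)}$ bounds $\mathbb P(V<cm/N)$ if $c<1$, and $\mathbb P(V>cm/N)$ if $c>1$. For $c=e^{\pm(1+C)}$ we have $c-1-\log c\ge C$. Hence $\mathbb P(V\notin\mathcal V)\le2e^{-mC}$. ∎

*Proof of Proposition 5.* Extend the stream indefinitely, and let $V_0>V_1>\cdots$ be the successive values of the $m$-th smallest hashed value. Given the past thresholds and their dates, the other $m-1$ stored values are independent and uniform below the current threshold. Thus $V_0,V_1/V_0,V_2/V_1,\dots$ are independent maxima of $m$ uniform variables. Equivalently, $\{V_n\}$ is a Poisson process on $(0,1)$ with intensity $m\,dv/v$.

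Let $\mathcal W_n$ consist of $m$ ones followed by $V_0,\dots,V_{n-1}$. Let $D_n$ be the number of distinct elements read when the threshold becomes $V_n$. Given the sequence $(V_i)$, the variable $D_n$ is a sum of independent geometric variables on $\{1,2,\dots\}$ with parameters $w\in\mathcal W_n$.

Let $p_n$ be the conditional probability that $V=V_n$. For every $\theta>-V_n$,
$$p_n=\mathbb E\big[(1-V_n)^{N-D_n}\mathbf 1_{D_n\le N}\,\big|\,(V_i)\big]\le\mathbb E\big[(1+\theta)^{N-D_n}\,\big|\,(V_i)\big]=\frac{(1+\theta)^N}{\prod_{w\in\mathcal W_n}(1+\theta/w)}. \tag{4}$$

Put $y=N$ for the first claim and $y=N/T$ for the second. In both cases $y\ge m$. Define
$$U_n=\frac{(1+\alpha V_n)^{y}}{\prod_{w\in\mathcal W_n}(1+\alpha V_n/w)},\qquad U_n'=\frac{(1-\beta V_n)^{Ty}}{\prod_{w\in\mathcal W_n}(1-\beta V_n/w)} .$$
When $V=V_n$, the differences $N^*-y$ and $U'_n-U_n$ have the same sign.

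- For the first claim, only indices with $U_n<U_n'$ contribute, and (4) with $\theta=\alpha V_n$ gives $p_n\le U_n$.
- For the second claim, only indices with $U'_n<U_n$ contribute, and (4) with $\theta=-\beta V_n$ gives $p_n\le U'_n$.

In both cases the contributing indices satisfy $p_n\le U_n^s(U_n')^{1-s}$. Set
$$k(v)=s\log(1+\alpha v)+(1-s)T\log(1-\beta v).$$
By (3), the probability to be bounded is at most
$$\mathbb E\sum_{n:V_n\in\mathcal V}e^{yk(V_n)}\prod_{w\in\mathcal W_n}\rho(V_n/w)=\int_{\mathcal V}e^{yk(v)}\rho(v)^m\exp\Big(-m\int_v^1\frac{1-\rho(z)}z\,dz\Big)\frac{m\,dv}v. \tag{5}$$

By (2), $k(v)\le(s\alpha-(1-s)T\beta)v=0$, so $yk(v)\le mk(v)$. Also
$$k(v)+\log\rho(v)=(1-s)(T-1)\log(1-\beta v)\le-(1-s)(T-1)\beta v=\rho'(0)\,v .$$
The function $\rho$ is convex, so $1-\rho(z)\le-\rho'(0)z$. Therefore $\rho'(0)v\le-\int_0^v(1-\rho)\,dz/z$. It follows that (5) is at most
$$e^{-mC}\int_{\mathcal V}\frac{m\,dv}{v}\le2m(1+C)e^{-mC}.\qquad ∎$$

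## 4 Proof of Theorem 2: comparing two clocks

Let $\mathbf P_y$ be the law of the history when the number of distinct elements is Poisson with mean $y$.

**Proposition 6.** Let $1<T_1<T$ and $\nu/m\to\infty$. Assume (a), or assume that each $S_m$ is mergeable of rank at most $m$ and $T\le1.51$. Let $I=[x,T_1x]$, where $x>0$ is a possibly randomized function of the history. Then
$$\sup_{1/T\le u\le T}\mathbf P_{u\nu}(u\nu\notin I)\ge e^{-m\,\mathcal C(T)-o(m)} .$$

*Proof that Proposition 6 implies Theorem 2.* We may assume $\hat N>0$. Take $T<T_1<T_2$ and put $\gamma=\sqrt{T_1/T}$. Choose $T_2$ so close to $T$ that $\gamma T_2\le2T$ and, in case (b), $T_2\le1.51$. Apply the proposition with $T_2$ in place of $T$ and
$$I=[\hat N/(\gamma\lambda),\ \gamma\hat N/\mu].$$

A Poisson variable $N$ of mean $u\nu$ lies in $[u\nu/\gamma,\gamma u\nu]\subset[\nu/(2T),2T\nu]$, except with probability $e^{-\Omega(\nu)}$. This probability is negligible because $\nu/m\to\infty$. For such $N$, the event $\hat N\in[\mu N,\lambda N]$ implies $u\nu\in I$. We obtain Theorem 2 with $\mathcal C(T_2)$ in the exponent. Now let $T_2\downarrow T$ and use Lemma 3. ∎

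### 4.1 Likelihoods and update times

For a clock $c$, put $\bar c(\tau)=\int_0^\tau c$. Under $\mathbb P^c$, independent uniform values arrive during $[0,1]$ as a Poisson process with intensity $\nu c(\tau)\,d\tau$. The history then has law $\mathbf P_{\nu\bar c(1)}$.

Let $\mathcal U$ be the set of times at which the state changes. Let $v_\tau$ be the Lebesgue measure of the set of values which would change the state at time $\tau$. By mergeability, this set depends only on the state.

The density of observing exactly the updates $(\tau_1,x_1),\dots,(\tau_k,x_k)$ is $\prod_i\nu c(\tau_i)\cdot\exp(-\nu\int_0^1c(\tau)v_\tau\,d\tau)$. So the likelihood ratio of this *dated* history with respect to $\mathbb P^1$ is
$$\Lambda_c=\prod_{\tau\in\mathcal U}c(\tau)\cdot\exp\Big(-\nu\int_0^1(c(\tau)-1)v_\tau\,d\tau\Big).$$
For clocks $a,b$ and $c=\sigma a+(1-\sigma)b$ with $\sigma\in[0,1]$, this gives
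$$\Lambda_a^\sigma\Lambda_b^{1-\sigma}=\Lambda_c\prod_{\tau\in\mathcal U}\frac{a^\sigma b^{1-\sigma}}{c}(\tau). \tag{6}$$

Call a mergeable sketch *full* if every set $A$ has exactly $\min(|A|,m)$ pivotal elements.

**Lemma 7.** Suppose that the rank is at most $m$. Under $\mathbb P^c$, one can construct a Poisson process $\mathcal P\supset\mathcal U$ on $(0,1]$ with intensity $m\,d\bar c/\bar c$. If the sketch is full, $\mathcal P$ and $\mathcal U$ coincide after the $m$-th arrival.

*Proof.* Condition on the unordered set of all values, and run time backwards in the variable $\log(\bar c(1)/\bar c(\tau))$. Each value then disappears independently at rate $1$.

A disappearance belongs to $\mathcal U$ exactly when the value is pivotal for the current set. Such disappearances have total rate $K\le m$, where $K$ is the current number of pivotal elements. Add dummy points at rate $m-K$. The resulting process has constant conditional intensity $m$, so it is Poisson. For a full sketch, $K=m$ as long as at least $m$ values remain. ∎

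For the rest of Section 4, let $s\in(0,1)$ maximize $\mathcal C_s(T)$, write $C=\mathcal C(T)$, and let $(a,b)$ be the optimal pair of Lemma 4. The map $\sigma\mapsto\mathcal C_\sigma(T)$ has zero derivative at $s$. Hence:

> $(*)$ If $F$ is differentiable on $(0,1)$, with $F(\sigma)\ge\mathcal C_\sigma(T)$ for all $\sigma$ and $F(s)=C$, then $F'(s)=0$.

### 4.2 Proof of Proposition 6: register sketches

**Lemma 8.** The bottom-$m$ sketch is full. Every $m$-register sketch is a function of a full sketch.

*Proof.* The first claim is clear. For the second, let the registers choose in turn, as in a serial dictatorship. Register $j$ picks, among the elements of $A$ not yet picked, the one which maximizes $f_j$, ties being broken by the usual order. Let $S'(A)$ be the set of picked elements. It has size $\min(|A|,m)$ and contains a maximizer of each $f_j$ over $A$, so it determines $S(A)$.

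Deleting unpicked elements changes no pick. Hence the pivotal elements for $S'$ are exactly the picked ones.

Now add an element $x$ to $A$. By induction on $j$, the pool available to register $j$ is its former pool plus one element of $S'(A)\cup\{x\}$. Thus $S'(A\cup\{x\})\subset S'(A)\cup\{x\}$. Iterating gives $S'(A\cup B)\subset S'(A)\cup S'(B)$, and so $S'(A\cup B)=S'(S'(A)\cup S'(B))$. Therefore $S'$ is mergeable. ∎

The history of $S'$ determines that of $S$, so we may assume that the sketch is full. For $\sigma\in(0,1)$, put
$$c_\sigma=\sigma a+(1-\sigma)b,\qquad q_\sigma=\frac{a^\sigma b^{1-\sigma}}{c_\sigma}\le1,\qquad \psi(\sigma)=\int_0^1(1-q_\sigma)\frac{d\bar c_\sigma}{\bar c_\sigma}.$$
By (6),
$$H(\sigma):=\mathbb E^1\big[\Lambda_a^\sigma\Lambda_b^{1-\sigma}\big]=\mathbb E^{c_\sigma}\prod_{\tau\in\mathcal U}q_\sigma(\tau).$$
Lemma 7 and (3) give, for every $\tau_0\in(0,1)$,
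$$e^{-m\psi(\sigma)}\le H(\sigma)\le\exp\Big(-m\int_{\tau_0}^1(1-q_\sigma)\frac{d\bar c_\sigma}{\bar c_\sigma}\Big)+\mathbb P^{c_\sigma}(\text{fewer than $m$ arrivals before }\tau_0).$$
The last term is $e^{-\Omega(\nu)}$. Letting $m\to\infty$ and then $\tau_0\to0$, we get
$$H(\sigma)=e^{-m\psi(\sigma)+o(m)}. \tag{7}$$

The function $\psi$ is differentiable, since $q_\sigma(\tau)$ is smooth and equals $1$ at $\tau=0$. In the time variable $\bar c_\sigma(\tau)/\bar c_\sigma(1)$, the pair $(a/c_\sigma,b/c_\sigma)$ is $\sigma$-admissible. By Lemma 4, $\psi(\sigma)\ge\mathcal C_\sigma(T)$, with equality at $s$. So $\psi'(s)=0$ by $(*)$.

Let $\mathbb Q$ have density $\Lambda_a^s\Lambda_b^{1-s}/H(s)$ with respect to $\mathbb P^1$, and let $Y=\log(\Lambda_a/\Lambda_b)$. By (7), for small $\delta>0$,
$$\frac1m\log\mathbb E_{\mathbb Q}\,e^{\pm\delta Y}\longrightarrow\psi(s)-\psi(s\pm\delta).$$
The limit is $o(\delta)$ as $\delta\to0$. Markov's inequality then shows that $Y/m\to0$ in $\mathbb Q$-probability.

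Put $u=\int_0^1a\in[1/T,1]$. The interval $I$ cannot contain both $u\nu$ and $Tu\nu$. Consequently
$$\mathbf P_{u\nu}(u\nu\notin I)+\mathbf P_{Tu\nu}(Tu\nu\notin I)\ge\mathbb E^1\min(\Lambda_a,\Lambda_b)\ge H(s)\,\mathbb E_{\mathbb Q}\,e^{-|Y|}\ge e^{-mC-o(m)} .\qquad ∎$$

### 4.3 Proof of Proposition 6: sketches of rank at most $m$

We now have only the inclusion $\mathcal U\subset\mathcal P$, which does not give the concentration of $Y$. Instead we use a whole family of pairs of clocks, and show that the estimator must fail on both members of some pair.

**Lemma 9.** Let $T\le1.51$. There are smooth $\sigma$-admissible pairs $(a_\sigma,b_\sigma)$, for $0\le\sigma\le1$, with $a_\sigma(0)=b_\sigma(0)=1$ and $(a_s,b_s)=(a,b)$, which have the following property. If $r_\sigma=a_\sigma^\sigma b_\sigma^{1-\sigma}$, then
$$\Phi(\sigma):=-\int_0^1r_s\log r_\sigma\,\frac{d\tau}\tau$$
is maximal at $\sigma=s$.

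*Proof.* Put $\kappa=T-1$, $D=(b-a)/\int_0^1a\ge0$ and $\eta=\kappa-D$. Then $\int_0^1\eta=0$ and $\eta\le\kappa\le1$.

**Step 1: $\eta>-1$.** We must show that $D<T$. With $R=b/a$,
$$D=(R-1)\,\frac{s+(1-s)T}{s+(1-s)R},$$
so $D<T$ is equivalent to $R<1+T/s$. By Lemma 4, it suffices to prove $e^L<1+T$.

Since $M$ is log-convex,
$$T=\frac{M((1-s)L)}{M(-sL)}\ge\frac{M(0)}{M(-L)}=\frac L{1-e^{-L}} .$$
The right-hand side increases with $L$. Thus $e^L\ge1+T$ would imply $(1+T)\log(1+T)-T^2\le0$. But this function of $T$ is concave on $[0,\infty)$, vanishes at $0$ and is positive at $1.51$, a contradiction.

**Step 2: the family.** Write $t=1-\sigma$ and set
$$P=1+t\kappa,\qquad A=1+t\eta,\qquad B=A+D,\qquad a_\sigma=A/P,\qquad b_\sigma=B/P .$$
Both functions are positive by Step 1. They satisfy $\sigma a_\sigma+tb_\sigma=1$, $\int a_\sigma=1/P$ and $\int b_\sigma=T/P$, so the pair is $\sigma$-admissible. Both equal $1$ at $\tau=0$, where $D=0$. For $\sigma=s$ we have $b_s-a_s=b-a$, and hence $(a_s,b_s)=(a,b)$.

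By Lemma 4, $(*)$ applies to $F(\sigma)=\int_0^1(1-r_\sigma)\,d\tau/\tau$. Differentiating under the integral sign gives $\Phi'(s)=F'(s)=0$.

**Step 3: concavity.** It remains to show that, for each $\tau$, the function
$$f(t)=-\log r_\sigma=\log P-(1-t)\log A-t\log B$$
is concave on $[0,1]$. We have
$$f''=-\Big(\frac{\kappa^2}{P^2}-\frac{\eta^2}{A^2}\Big)+\Big(\frac\eta A-\frac\eta B\Big)\Big(2-\frac{t\eta}A-\frac{t\eta}B\Big).$$
Using $\kappa/P-\eta/A=D/(AP)$ and $B-P=(1-t)D$, this becomes
$$f''=\frac DA\Big[-\frac\kappa{P^2}+\eta\Big(\frac{1+D}{B^2}-\frac{(1-t)D}{ABP}\Big)\Big].$$

If $0\le\eta\le1$, then $\eta(1+D)\le\eta+D=\kappa$ and $B\ge P$. So the bracket is nonpositive.

If $-1<\eta<0$, then $A\ge1-t$ and $D-1<\kappa$. Put $\xi=(B-P)/P\in[0,D]$. We obtain
$$\frac{(1-t)D}{ABP}-\frac{1+D}{B^2}\le\frac D{BP}-\frac{1+D}{B^2}=\frac{D\xi-1}{P^2(1+\xi)^2}\le\frac{D-1}{P^2(1+\xi)}\le\frac\kappa{P^2}.$$
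Since $|\eta|<1$, the bracket is again nonpositive.

Thus $\Phi$ is concave, and its critical point $s$ is a maximum. ∎

*End of the proof of Proposition 6.* For $0\le k\le K$, let $\sigma_k=k/K$ and
$$u_k=\int_0^1a_{\sigma_k}=\frac1{\sigma_k+(1-\sigma_k)T}.$$
This sequence increases from $1/T$ to $1$. Fix $K$, independent of $m$, so large that $u_{k+1}/u_k<T/T_1$ for all $k<K$.

Suppose that $\nu\in I=[x,T_1x]$. Then $u_0\nu<x\le u_K\nu$, so there is an index $k$ with $u_k\nu<x\le u_{k+1}\nu$. For this index, $T_1x<Tu_k\nu$. Hence $I$ contains neither $u_k\nu$ nor $Tu_k\nu$.

On the other hand, (6) with $c\equiv1$ gives
$$\max(\Lambda_{a_\sigma},\Lambda_{b_\sigma})\ge\Lambda_{a_\sigma}^\sigma\Lambda_{b_\sigma}^{1-\sigma}=\prod_{\tau\in\mathcal U}r_\sigma(\tau).$$
Since $r_\sigma\le1$, the following inequality holds whether or not $\nu\in I$:
$$\mathbf 1_{\nu\notin I}+\sum_{k=0}^K\Big(\Lambda_{a_{\sigma_k}}\mathbf 1_{u_k\nu\notin I}+\Lambda_{b_{\sigma_k}}\mathbf 1_{Tu_k\nu\notin I}\Big)\ \ge\ \min_k\prod_{\tau\in\mathcal U}r_{\sigma_k}(\tau).$$
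Take expectations under $\mathbb P^1$ and apply Lemma 7. If $\Delta$ denotes the supremum in Proposition 6, we get
$$(2K+3)\,\Delta\ge\mathbb E\min_k\prod_{\tau\in\mathcal P}r_{\sigma_k}(\tau), \tag{8}$$
where $\mathcal P$ is Poisson with intensity $m\,d\tau/\tau$. The right-hand side no longer depends on the sketch.

By (3) and Lemma 4, $e^{mC}\prod_{\mathcal P}r_s$ is the density of a probability measure $\mathbb Q$. By (3) again, $\mathcal P$ is Poisson under $\mathbb Q$, with intensity $m\,r_s\,d\tau/\tau$. The right-hand side of (8) equals
$$e^{-mC}\,\mathbb E_{\mathbb Q}\exp\big(\min_kZ_k\big),\qquad Z_k=\sum_{\tau\in\mathcal P}\log\frac{r_{\sigma_k}(\tau)}{r_s(\tau)} .$$

By Lemma 9, $\mathbb E_{\mathbb Q}Z_k=m(\Phi(s)-\Phi(\sigma_k))\ge0$. The summands are $O(\tau)$, so $\operatorname{Var}_{\mathbb Q}Z_k=O(m)$. By Chebyshev's inequality, $\min_kZ_k\ge-O(\sqrt m)$ with $\mathbb Q$-probability at least $1/2$. We conclude that $\Delta\ge e^{-mC-O(\sqrt m)}$. ∎

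## 5 Final comments

### 5.1 Replacing the history by a few counters

Fix a small $\delta>0$, and consider Algorithm 1 with parameters $\mu/(1-\delta)$, $\lambda/(1+\delta)$ and the best $s$. The function $g(z)/z$ is positive and continuous on $[0,1]$. By the Weierstrass theorem, there is a polynomial $\tilde g(z)=\sum_{k=1}^dc_kz^k$ with $|\tilde g-g|\le\delta g$ on $[0,1]$. Its degree depends only on $T$ and $\delta$. Now
$$\sum_{w\in\mathcal W}\tilde g(V/w)=\sum_{k=1}^dc_kV^k\sum_{w\in\mathcal W}w^{-k},$$
so it suffices to maintain the $d$ real counters $\sum_ww^{-k}$. The first of them is the martingale estimator of [3, 16].

Replacing $g$ by $\tilde g$ multiplies the output by a factor in $[1-\delta,1+\delta]$. The bound of Theorem 1 therefore holds for the interval $[\mu N,\lambda N]$, with rate $\mathcal C\big(T\frac{1-\delta}{1+\delta}\big)$. This tends to $\mathcal C(T)$ as $\delta\to0$. Like the martingale estimator, these counters depend on the order of the stream and are intended for a single stream.

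### 5.2 What remains open

We do not know whether case (b) of Theorem 2 holds for every $T$. The restriction on $T$ is used only in Lemma 9.

Theorem 2 applies to `HyperLogLog`, but we do not determine the optimal exponent for its particular rounded registers. Finally, our results measure the size of a sketch by its number of registers or its rank. They do not give the optimal exponent per bit, and they do not cover algorithms which draw information from elements that leave the sketch unchanged.
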